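# A SHORT COMPLEXITY PROOF FOR CONSTRAINED DIFFERENTIABLE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonzaga, Karas and Rossetto extended Nesterov's method to the minimization of a convex function with Lipschitz gradient on a closed convex set in $\mathbb{R}^n$. We give a short proof of their complexity theorem, with the original constants. If a minimizer exists, the error after $k$ iterations is $O(1/k^2)$ and $O((1-\sqrt{\mu/L})^k)$, where $\mu\ge0$ is a known convexity parameter and $L>\mu$ is the method's estimate of the Lipschitz constant. The proof rests on one observation: after a homothety, the two quadratics minimized in an iteration differ by a nonnegative constant. This is read off at a single point. One parameter rule matches the Hessians, the other matches the gradients, and convexity orders the values. No squared norm is expanded, and no identity between the parameters has to be derived.

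## 1. Introduction.

Our subject is the problem

$$(P)\qquad \begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & x\in\Omega .\end{array}$$

The set $\Omega\subset\mathbb{R}^n$ is nonempty, closed and convex, and $P_\Omega$ denotes the orthogonal projection onto it. The function $f:\mathbb{R}^n\to\mathbb{R}$ is differentiable and satisfies, for all $x,y\in\mathbb{R}^n$,

$$\|\nabla f(x)-\nabla f(y)\|\le L^*\|x-y\|, \tag{1.1}$$

$$f(x)\ge f(y)+\nabla f(y)^T(x-y)+\frac{\mu}{2}\|x-y\|^2. \tag{1.2}$$

The constant $\mu\ge0$ is known, while $L^*$ may be unknown.

**Optimal methods:** for this class, the order $1/k^2$ cannot be improved by first order methods, uniformly in the dimension [8, 9]. Nesterov's scheme [9, (2.2.6)] attains it when $\Omega=\mathbb{R}^n$. Gonzaga, Karas and Rossetto [6] showed that it is still attained on $\Omega$ if both sequences of the scheme are projected and the Lipschitz constant is estimated by doubling. Their main results are Theorems 2.4 and 2.6 and Corollary 2.7 of [6]. Their proof first treats an unconstrained iteration in three lemmas, and it quotes the decay of the parameters from earlier work.

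**Earlier proofs:** the shortest route to such bounds that we know is the three-point argument, given by Tseng [11] for $\mu=0$ and by Ghadimi and Lan [5] for $\mu\ge0$. Ahn and Sra [1] derive the method and its parameters from the proximal point algorithm. Condat, Sadiev and Richtárik [4] give a recent Lyapunov analysis of a variant with one proximal step.

We keep several ideas from this literature. The estimate functions $\phi_k$ are Nesterov's [9]. The passage from the upper model to the estimate function by a homothety appears, for $\mu=0$, in Nesterov [10]. The feasible comparison point $z$ in Theorem 2.2 comes from Auslender and Teboulle [2], and is used in [5, 6, 11]. The choice of origin and the proof of Theorem 2.2(ii) follow [6].

Our contribution is the proof of Lemma 2.1, which compares the two quadratics at the point where this takes almost no calculation. Section 2 contains the complete proof of the three results of [6]. Section 3 covers the line searches proposed there, and Section 4 compares the proof with the earlier ones.

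**Quadratic functions**

Only two elementary facts are needed.

- If two quadratics $p,q$ have the same Hessian, their difference is affine: for all $x,w\in\mathbb{R}^n$,
$$p(x)-q(x)=p(w)-q(w)+\big(\nabla p(w)-\nabla q(w)\big)^T(x-w). \tag{1.3}$$
- A quadratic $p$ with Hessian $cI$, $c>0$, has a unique minimizer $v$ in $\Omega$. It equals $P_\Omega(w-\nabla p(w)/c)$ for any $w\in\mathbb{R}^n$, and it satisfies the optimality condition
$$\nabla p(v)^T(x-v)\ge0\quad\text{for all }x\in\Omega. \tag{1.4}$$

## 2. The algorithm.

The method below is Algorithm 1 of [6]. There $\gamma_0$ is the initial value of $L$; we allow any $\gamma_0>\mu$.

**Algorithm 1.** *Basic algorithm*

Data: $x_0=v_0\in\Omega$, $\ L>\mu$, $\ \gamma_0>\mu$, $\ \phi_0^*=f(x_0)$.

For $k=0,1,2,\dots$

1. Let $\alpha$ be the positive root of $L\alpha^2=\alpha\mu+(1-\alpha)\gamma_k$.
2. Set $y=x_k+\dfrac{\alpha\gamma_k}{\gamma_k+\alpha\mu}(v_k-x_k)$ and $g=\nabla f(y)$. Define
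$$\begin{aligned}
u(x)&=f(y)+g^T(x-y)+\tfrac{L}{2}\|x-y\|^2, & \phi_k(x)&=\phi_k^*+\tfrac{\gamma_k}{2}\|x-v_k\|^2,\\
\ell(x)&=f(y)+g^T(x-y)+\tfrac{\mu}{2}\|x-y\|^2, & \phi_\alpha(x)&=\alpha\ell(x)+(1-\alpha)\phi_k(x).
\end{aligned}$$
3. Set $x_{k+1}=\operatorname{argmin}_{x\in\Omega}u(x)=P_\Omega(y-g/L)$. If $f(x_{k+1})>u(x_{k+1})$, double $L$ and return to step 1.
4. Set $\alpha_k=\alpha$, $\ \gamma_{k+1}=\alpha\mu+(1-\alpha)\gamma_k$, and
$$v_{k+1}=\operatorname*{argmin}_{x\in\Omega}\phi_\alpha(x)=P_\Omega\Big(v_k-\frac{\alpha}{\gamma_{k+1}}\big(g+\mu(v_k-y)\big)\Big),\qquad \phi_{k+1}^*=\phi_\alpha(v_{k+1}).$$

The method is well defined. Integrating (1.1) along a segment gives $f\le u$ whenever $L\ge L^*$. Hence the doubling stops, and $L$ never exceeds the larger of $2L^*$ and its initial value. If $\gamma_k>\mu$, the left side of the equation in step 1 is smaller than the right side at $\alpha=0$ and larger at $\alpha=1$. By induction, every completed iteration satisfies

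$$0<\alpha_k<1,\qquad \gamma_{k+1}-\mu=(1-\alpha_k)(\gamma_k-\mu),\qquad \mu<\gamma_{k+1}\le L\alpha_k^2. \tag{2.1}$$

The last inequality starts as an equality and remains true when $L$ is later increased.

### 2.1. Analysis of the algorithm.

An iteration minimizes two quadratics in $\Omega$, namely $u$ and $\phi_\alpha$. We relate them by the homothety with center $x_k$ and ratio $\alpha$, which maps $\Omega$ into itself. We compare them at the point sent to $y$, because $u$, $\ell$ and $f$ all touch at $y$.

**Lemma 2.1.** *If $f(x_k)\le\phi_k^*$, then the function*
$$x\in\mathbb{R}^n\mapsto\phi_\alpha(x)-u\big(x_k+\alpha(x-x_k)\big)$$
*is a nonnegative constant.*

*Proof.* Place the origin at $x_k$. Step 2 then reads
$$y=\alpha w,\qquad\text{where}\quad(\gamma_k+\alpha\mu)\,w=\gamma_kv_k .$$
Compare $\phi_\alpha(x)$ with $u(\alpha x)$ at $x=w$.

*Hessians.* They are $(\alpha\mu+(1-\alpha)\gamma_k)I$ and $L\alpha^2I$, which agree by step 1.

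*Gradients.* Since $w-y=(1-\alpha)w$,
$$\nabla\phi_\alpha(w)=\alpha g+(1-\alpha)\big(\alpha\mu w+\gamma_k(w-v_k)\big)=\alpha g=\alpha\nabla u(\alpha w). \tag{2.2}$$

*Values.* By the hypothesis and (1.2), $\phi_k(w)\ge\phi_k^*\ge f(0)\ge\ell(0)$. As $\ell$ is convex,
$$\phi_\alpha(w)\ge\alpha\ell(w)+(1-\alpha)\ell(0)\ge\ell(\alpha w)=f(y)=u(\alpha w).$$

The conclusion follows from (1.3). □

**Remark:** the proof also produces the parameters. Leave $\alpha\in(0,1)$ and $y=\alpha w$ unspecified. The Hessians agree exactly when $\alpha$ is given by step 1. By the first equality in (2.2), the gradients at $w$ agree exactly when $y$ is given by step 2. Thus Nesterov's rules are the only ones that make the difference constant.

**Theorem 2.2.** *Under (1.1) and (1.2), Algorithm 1 satisfies, for all $k\ge0$,*

*(i) $f(x_k)\le\phi_k^*$.*

*(ii) $\phi_{k+1}(x)-f(x)\le(1-\alpha_k)\big(\phi_k(x)-f(x)\big)$ for all $x\in\Omega$.*

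*Proof.* (i) Equality holds for $k=0$. Assume the claim for $k$. The point $z=x_k+\alpha(v_{k+1}-x_k)$ lies in $\Omega$, so step 3 and Lemma 2.1 give
$$f(x_{k+1})\le u(x_{k+1})\le u(z)\le\phi_\alpha(v_{k+1})=\phi_{k+1}^*. \tag{2.3}$$

(ii) The quadratics $\phi_\alpha$ and $\phi_{k+1}$ have the same Hessian and the same value at $v_{k+1}$, where $\nabla\phi_{k+1}$ vanishes. By (1.3) and (1.4), $\phi_{k+1}\le\phi_\alpha$ in $\Omega$. By (1.2), $\phi_\alpha\le\alpha f+(1-\alpha)\phi_k$. Subtracting $f$ gives the claim. □

### 2.2. Complexity.

**Theorem 2.3.** *Assume (1.1) and (1.2), and let $x^*$ be an optimal solution of $(P)$. Fix $k\ge1$, let $L$ be the estimate with which Algorithm 1 accepts $x_k$, and set*
$$C=f(x_0)-f(x^*)+\frac{\gamma_0}{2}\|x^*-x_0\|^2 .$$
*Then*

*(i) $\gamma_k-\mu\le\dfrac{4L}{k^2}$.*

*(ii) $f(x_k)-f(x^*)\le\dfrac{4L}{(\gamma_0-\mu)k^2}\,C$.*

*(iii) $f(x_k)-f(x^*)\le\Big(1-\sqrt{\mu/L}\Big)^kC$.*

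*Proof.* (i) Write $\zeta_j=\gamma_j-\mu>0$ and use (2.1) for $0\le j<k$.

- If $\alpha_j\le2/(j+1)$, then $(j+1)^2\zeta_{j+1}\le(j+1)^2L\alpha_j^2\le4L$.
- Otherwise, $(j+1)^2\zeta_{j+1}=(j+1)^2(1-\alpha_j)\zeta_j\le(j^2-1)\zeta_j\le j^2\zeta_j$.

So the sequence $j^2\zeta_j$, which starts at $0$, stays at most $4L$ up to $j=k$.

(ii), (iii) We have $f(x_k)\le\phi_k^*\le\phi_k(x^*)$ and $\phi_0(x^*)-f(x^*)=C\ge0$. Applying Theorem 2.2(ii) repeatedly at $x^*$,
$$f(x_k)-f(x^*)\le C\prod_{j=0}^{k-1}(1-\alpha_j)=C\,\frac{\gamma_k-\mu}{\gamma_0-\mu}.$$
Now (ii) follows from (i). Since $\alpha_j\ge\sqrt{\mu/L}$ by (2.1), we also obtain (iii). □

Theorem 2.2 is Theorem 2.4 of [6], whose alternative form follows from the middle relation in (2.1). Theorem 2.3 is Theorem 2.6 together with Corollary 2.7 of [6].

## 3. Enhanced algorithms.

Three enhancements are described in [6, Section 3] for the second algorithm of that paper. They are instances of the following modifications.

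(a) Before step 1, replace $x_k$ by a point of $\Omega$ where $f$ is no larger, leaving $\phi_k$ unchanged.

(b) Once the test in step 3 is passed, replace $x_{k+1}$ by a point of $\Omega$ where $f$ is no larger.

(c) Keeping $y$ and $\ell$, perform step 4 with any weight $\alpha_k\in[\alpha,1)$ such that $\min_{x\in\Omega}\phi_{\alpha_k}(x)\ge f(x_{k+1})$. Here $\phi_{\alpha_k}$ means $\alpha_k\ell+(1-\alpha_k)\phi_k$.

**Corollary 3.1.** *Under their stated assumptions, Theorems 2.2 and 2.3 remain true if any of (a), (b), (c) is applied at any iterations.*

*Proof.* Modification (a) preserves the hypothesis of Lemma 2.1, and (b) preserves $f(x_{k+1})\le\min_{x\in\Omega}\phi_\alpha(x)$, obtained in (2.3). Thus $\alpha_k=\alpha$ is admissible in (c), and every admissible weight gives Theorem 2.2(i) by definition. The proof of Theorem 2.2(ii) works for any weight in $(0,1)$. Finally, (2.1) still holds, because
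$$\gamma_{k+1}=\gamma_k-\alpha_k(\gamma_k-\mu)\le\gamma_k-\alpha(\gamma_k-\mu)=L\alpha^2\le L\alpha_k^2 .$$
The proof of Theorem 2.3 uses nothing else. □

## 4. Comparison of proofs.

**The original proof:** the analysis in [6] derives two identities between the parameters and shows that the unconstrained minimizers of $u$ and $\phi_\alpha$ are homothetic. It then compares values at $v_k$ by expansion, with a separate case for $v_k=x_k$, and transfers the comparison first to the unconstrained minimizers and then to $\Omega$. Lemma 2.1 and the chain (2.3) replace all of this.

**The three-point proof:** applied to Algorithm 1, the argument of [5, 11] has the following steps, where $\tau=\alpha\mu/\gamma_{k+1}$.

1. Combine the formulas for $y$ and $\gamma_{k+1}$ to verify
$$z-y=\alpha\big((1-\tau)(v_{k+1}-v_k)+\tau(v_{k+1}-y)\big).$$
2. Apply Jensen's inequality with these weights, and substitute $L\alpha^2=\gamma_{k+1}$, to get
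$$L\|z-y\|^2\le(1-\alpha)\gamma_k\|v_{k+1}-v_k\|^2+\alpha\mu\|v_{k+1}-y\|^2 .$$
3. Split the affine part of $u(z)$ between $x_k$ and $v_{k+1}$, and regroup it with these two squares.
4. Apply a three-point inequality with the two centers $v_k$ and $y$.
5. Bound $\prod_j(1-\alpha_j)$. For the present $\alpha_j$ this is usually done by telescoping reciprocal square roots [9, Lemma 2.2.4].

Lemma 2.1 replaces steps 1–3. Its point $w$ equals $(1-\tau)v_k+\tau y$, the auxiliary point of [5], but we never need this formula or the weight $\tau$. Step 1 shrinks to the gradient evaluation (2.2). Steps 2 and 3 give way to $\phi_k\ge\phi_k^*$ and the convexity of $\ell$.

Step 4 corresponds to the second use of (1.3), with (1.4). Step 5 becomes the two cases in Theorem 2.3(i), an induction in the spirit of the usual one for the conditional gradient method [7].

**Extent of the simplification:** Berg Thomsen et al. [3] measure a proof, in part, by the number of hypotheses it invokes. By that count the present proof ties with the three-point proof. Both use the test in step 3 of the algorithm, the minimality of $x_{k+1}$ and of $v_{k+1}$, and (1.2) at $x_k$ and $x^*$. The saving is in the algebra that joins these five inequalities. It is slight for $\mu=0$, when $\tau=0$ and $w=v_k$. For $\mu>0$, the extra work of the earlier proofs is reduced to the term $\alpha\mu w$ in (2.2).

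## REFERENCES

[1] K. Ahn and S. Sra. Understanding Nesterov's acceleration via proximal point method. arXiv:2005.08304.

[2] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16(3):697–725, 2006.

[3] D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut, and A. Taylor. Finding simple proofs for first-order optimization. arXiv:2607.08753, 2026.

[4] L. Condat, A. Sadiev, and P. Richtárik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.

[5] S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: a generic algorithmic framework. *SIAM Journal on Optimization*, 22(4):1469–1492, 2012.

[6] C. C. Gonzaga, E. W. Karas, and D. R. Rossetto. An optimal algorithm for constrained differentiable convex optimization. Preprint, Optimization Online, June 6, 2011.

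[7] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In *Proceedings of the 30th International Conference on Machine Learning*, 2013.

[8] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* John Wiley, New York, 1983.

[9] Y. Nesterov. *Introductory Lectures on Convex Optimization. A Basic Course.* Kluwer Academic Publishers, Boston, 2004.

[10] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

[11] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington, 2008.
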